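# Minimax rates for the argmax of a quadratic criterion over ℓ^p-bodies in a Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best approximation of a signal in a compact weighted $\ell^p$-body, $1<p<\infty$, is estimated in Gaussian white noise, without assuming that the signal lies in the body. A series condition on the weights is shown to be necessary and sufficient for consistency uniformly over all square-integrable signals. It is weaker than the entropy condition of M-estimation, and it depends on whether $q=p/(p-1)$ is an even integer. For Besov bodies of smoothness $s$, the order of the minimax squared error is found exactly, over all signals and over $L^2$-bounded signals. For bounded signals and $s<1/2$, it is $(n\log n)^{-s}$ if $q$ is not even, and smaller by a power of $n$ if $q$ is even.

*Keywords and phrases.* M-estimation, minimax lower bound, misspecification, Besov body, sieve.

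## 1 Introduction and preliminaries

Suppose that we observe
$$dX^n_t=f(t)dt+n^{-1/2}dW_t,\qquad t\in[0,1],$$
where $W$ is a standard Wiener process and $f\in L^2=L^2[0,1]$ is unknown. For a compact convex set $\Theta\subset L^2$, consider the *criterion function* and the *criterion process*
$$M(\theta)=\langle\theta,f\rangle-\tfrac12\|\theta\|^2,\qquad M^n(\theta)=\int_0^1\theta\,dX^n-\tfrac12\|\theta\|^2 .$$
The target is $\theta_0=\operatorname{argmax}_\Theta M$, that is, the metric projection $\pi(f)$ of $f$ onto $\Theta$.

This is the framework of Nishiyama (1997), with the criterion of his Example 4. Two features of that paper motivate our question: the signal in his Theorem 3.1 is an arbitrary element of $L^2$, and his Theorem 1.1 is uniform in the underlying law. Since $M^n-M$ does not depend on $f$, the argmax of $M^n$ converges to $\theta_0$ *uniformly over all of $L^2$* whenever the entropy integral of $\Theta$ is finite. If the $\varepsilon$-entropy is of order $\varepsilon^{-1/s}$, this requires $s>1/2$ and gives a squared error of order $n^{-2s/(2s+1)}$. We ask how far the condition can be weakened when any estimator is allowed, and what the rate becomes beyond that point.

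Fix an orthonormal basis $(e_j)$ of $L^2$, an exponent $1<p<\infty$ and weights $a_1\ge a_2\ge\dots>0$. Write $\theta_j=\langle\theta,e_j\rangle$ and $q=p/(p-1)$. Throughout the paper,
$$\Theta=\Big\{\theta:\sum_j|\theta_j/a_j|^p\le1\Big\},$$
and the weights are assumed to make this a compact subset of $L^2$. For $B\in(0,\infty]$ put
$$R_n(B)=\inf_{\widehat\theta}\ \sup_{f\in L^2,\ \|f\|\le B}E_f\|\widehat\theta-\pi(f)\|^2,$$
where the infimum is over all estimators. The process $M^n$ is bounded on $\Theta$ if and only if $\sum_ja_j^q<\infty$. The exact condition for estimability is weaker.

**Theorem 1.1** *Set*
$$S=\begin{cases}\sum_j a_j^{2q},& q\text{ an even integer},\\[2pt] \sum_j a_j^q\{\log(j+1)\}^{-q/2},&\text{otherwise}.\end{cases}$$
*If $S<\infty$, then $R_n(\infty)\to0$. If $S=\infty$, then $R_n(\infty)\ge c_pa_1^2$ for every $n$, where $c_p>0$ depends only on $p$.*

We call $\Theta$ a *Besov body of smoothness $s$* if
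$$a_j\asymp j^{-b},\qquad b=s+\tfrac12-\tfrac1p,\qquad s>0,\quad b>0. \tag{1}$$
The last two inequalities express compactness. In a sufficiently regular wavelet basis, $\Theta$ is the unit ball of a sequence norm of $B^s_{p,p}$. Its $\varepsilon$-entropy is of order $\varepsilon^{-1/s}$ for every $p$ (Carl (1981)).

**Theorem 1.2** *Let $\Theta$ be a Besov body of smoothness $s$.*

(i) *Suppose that $s>1/2$, or that $s=1/2$ and $p<2$, or that $q$ is even and $s>1/(2p)$. Then $R_n(B)\asymp n^{-2s/(2s+1)}$ for every fixed $B\in(0,\infty]$.*

(ii) *In all other cases $R_n(\infty)\asymp1$, and for every fixed $B\in(0,\infty)$*
$$R_n(B)\asymp\begin{cases}(n\log n)^{-s},& q\text{ not even},\ s<1/2,\\[2pt] n^{-1/2}(\log n)^{1/2-1/p},& p>2,\ s=1/2,\\[2pt] n^{-2s/(2s+1)}+n^{-(s+b)},& q\text{ even},\ s\le1/(2p).\end{cases}$$

Thus, for $p>2$, no estimator that is consistent uniformly over $L^2$ can relax the condition $s>1/2$. The threshold drops below $1/2$ exactly when $p\in\{2,4/3,6/5,\dots\}$.

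**Example 1.** *Sobolev ellipsoids.* If $p=2$, uniform consistency over $L^2$ is possible exactly when $s>1/4$. For bounded signals the minimax rate is $n^{-2s/(2s+1)}$ for every $s>0$.

**Example 2.** *Neighbouring exponents.* Keep $s<1/2$ fixed and move $p$ slightly away from $2$. The order of the entropy does not change, but the rate for bounded signals deteriorates to $(n\log n)^{-s}$.

**Example 3.** *An elbow.* If $p=4/3$, the body is compact for $s>1/4$, and uniform consistency over $L^2$ is possible exactly when $s>3/8$. For bounded signals the rate is $n^{-(2s-1/4)}$ up to $s=(1+\sqrt{17})/16$, and $n^{-2s/(2s+1)}$ from there on.

Let us relate these results to earlier work. When $f\in\Theta$, the minimax rate on Besov bodies is $n^{-2s/(2s+1)}$ (Donoho and Johnstone (1998)). Neykov (2022) characterized this well-specified rate for bounded convex sets, and Prasadan and Neykov (2024) studied when least squares attains it. For $s<1/2$, Birgé and Massart (1993) obtained the squared error $n^{-s}$ for minimum contrast estimators, together with a class on which those estimators are nearly that slow. Their lower bound concerns a particular method, whereas ours holds for all estimators.

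For misspecified models, Rakhlin, Sridharan and Tsybakov (2017) showed that the minimax regret can exceed the well-specified risk in order when $s<1/2$. They consider prediction under random design, with an upper bound $n^{-s}$ and a lower bound $n^{-s/(1-s)}$ for one class. The loss $\|\widehat\theta-\pi(f)\|^2$ was studied by Fang and Guntuboyina (2017) for least squares, mainly on polyhedra. Barber and Samworth (2021) treated the analogous problem of log-concave projection. We are not aware of earlier matching bounds for $R_n(B)$ when the entropy integral diverges.

Our proofs reduce the problem to the estimation of a weighted $\ell^q$-norm, and they borrow from the literature on functionals. The role of even exponents in norm estimation was discovered by Lepski, Nemirovski and Spokoiny (1999). The logarithmic gains were made sharp by Cai and Low (2011), Han, Jiao and Mukherjee (2020), and Collier, Comminges and Tsybakov (2020). We also use the following devices:

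- unbiased estimation of polynomials, as in Ibragimov, Nemirovskii and Khas'minskii (1986);
- Fourier estimators and priors that agree at low frequencies, as in Jin (2008) and Cai and Jin (2010);
- centred thresholding, as in Cai and Low (2005);
- sparse priors, as in Ingster and Suslina (2003).

What is added here is the reduction in both directions, and the estimation of the weighted norm with no smoothness or sparsity assumption on $f$. Since $\pi(f)$ changes when the norm of $\Theta$ is replaced by an equivalent one, nothing is claimed for the Hölder ball in Section 5 of Nishiyama (1997).

Section 2 gives the reduction used for the upper bounds, which are proved in Section 3. Section 4 contains the lower bounds. Section 5 shows that maximum likelihood on a coordinate sieve misses the minimax rate whenever $s<1/2$. A one-dimensional lemma is proved in the Appendix.

We end this section with notation. Put $\sigma=n^{-1/2}$. The observation is equivalent to $Y_j=f_j+\sigma Z_j$, $j\ge1$, where $Z,Z_1,Z_2,\dots$ are independent standard normal variables. For a set $T$ of indices, $f_T=\sum_{j\in T}f_je_j$. Constants in $\lesssim$ and $\asymp$ may depend on $p$, $s$, $B$ and the constants in (1). The support function and the tail radii of $\Theta$ are
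$$h(f)=\Big(\sum_ja_j^q|f_j|^q\Big)^{1/q},\qquad d_m=\sup_{\theta\in\Theta}\|\theta_{(m,\infty)}\|.$$
Compactness gives $d_m\to0$, and under (1) Hölder's inequality gives $d_m\asymp m^{-\min(s,b)}$. For $T\subset(m,\infty)$ and $\theta\in\Theta$ we have
$$h(f_T)\le d_m\|f\|,\qquad \|\theta_T\|^2\le h(\theta_T)\le d_m^2. \tag{2}$$

The point $\theta=\pi(f)$ maximizes $\langle\cdot,f-\theta\rangle$ over $\Theta$. By the case of equality in Hölder's inequality,
$$a_j(f_j-\theta_j)=\lambda\operatorname{sgn}(\theta_j)|\theta_j/a_j|^{p-1}\quad\forall j,\qquad\lambda=h(f-\theta), \tag{3}$$
and $\sum_j|\theta_j/a_j|^p=1$ if $f\notin\Theta$. In particular, $\theta_j$ lies between $0$ and $f_j$.

## 2 Reduction to the estimation of a norm

The remote coordinates of $\pi(f)$ are small in $L^2$, but they may use up much of the constraint. We summarize their effect by one number. For a finite set $I$, a vector $y$ supported in $I$ and a number $H\ge0$, define
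$$\Phi(x;y,H)=\langle x,y\rangle-\tfrac12\|x\|^2+H\,r(x),\qquad r(x)=\Big(1-\sum_{j\in I}|x_j/a_j|^p\Big)^{1/p},$$
for $x\in\Theta$ supported in $I$. The function $r$ is concave with values in $[0,1]$. Hence $\Phi$ is strongly concave and has a unique maximizer $\widehat x(y,H)$.

**Lemma 2.1** *For every $f\in L^2$ and all $I,y,H$ as above,*
$$\|\widehat x(y,H)-\pi(f)\|^2\le\|y-f_I\|^2+2|H-h(f_{I^c})|+3h(\pi(f)_{I^c}).$$

*Proof.* Put $\theta=\pi(f)$, $f^\circ=f-\theta_{I^c}$ and $H^\circ=h(f^\circ_{I^c})$. The concave function $\vartheta\mapsto\langle\vartheta,f^\circ\rangle-\frac12\|\vartheta_I\|^2$ has the same gradient at $\theta$ as $M$, so $\theta$ maximizes it over $\Theta$. Maximizing first over $\vartheta_{I^c}$ shows that $\theta_I=\widehat x(f_I,H^\circ)$.

Write $\widehat x=\widehat x(y,H)$. Adding the strong concavity inequalities at the two maximizers gives
$$\|\widehat x-\theta_I\|^2\le\langle\widehat x-\theta_I,y-f_I\rangle+(H-H^\circ)\{r(\widehat x)-r(\theta_I)\}.$$
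Therefore $\|\widehat x-\theta_I\|^2\le\|y-f_I\|^2+2|H-H^\circ|$. Finally, both $|H^\circ-h(f_{I^c})|$ and $\|\theta_{I^c}\|^2$ are at most $h(\theta_{I^c})$. □

When $p<2$ we choose $I$ from the data. For this purpose we may suppose that an independent copy $Y'$ of $Y$ is available. Indeed, $(Y+Y')/2$ is sufficient and is an observation with $2n$ in place of $n$, while $R_n$ is nonincreasing and doubling $n$ does not affect our rates.

**Lemma 2.2** *Assume (1) and put $m=\lceil n^{1/(2s+1)}\rceil$. There is a set $I\supset\{1,\dots,m\}$ with at most $2m$ elements, depending only on $Y'$, such that*
$$\sup_{f\in L^2}E_f\,h(\pi(f)_{I^c})\lesssim m^{-2s}.$$

*Proof.* If $p\ge2$, take $I=\{1,\dots,m\}$ and use (2).

Let $p<2$, and set $c_j=a_j^{p/(2-p)}$. Since $c_j|Y'_j|\to0$ almost surely, we can let $I'$ consist of the $m$ indices $j>m$ with the largest values of $c_j|Y_j'|$. Put $I=\{1,\dots,m\}\cup I'$.

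Write $\theta=\pi(f)$, $u_j=c_j|\theta_j|$ and $\eta_j=c_j|Y_j'-f_j|$. Equation (3) becomes
$$c_j|f_j|=u_j+\lambda u_j^{p-1}.$$
So $u_j$ is an increasing, 1-Lipschitz function of $c_j|f_j|$, and this function is the same for all $j$. It follows that $u_j\le u_i+\eta_i+\eta_j$ whenever $j\notin I$ and $i\in I'$.

Fix $k\ge q$ with $kbp/(2-p)>1$. We average over $i\in I'$ and use $\sum_{i>m}u_i^p\le(c_ma_m)^p$ to get
$$u_j\le m^{-1/p}c_ma_m+\Big(\frac1m\sum_{i>m}\eta_i^k\Big)^{1/k}+\eta_j\qquad\forall j\notin I.$$
Since $m^{-1/p}a_m\asymp\sigma$ and $\sum_{i>m}c_i^k\lesssim mc_m^k$, this yields $Eu_j^k\mathbf 1_{\{j\notin I\}}\lesssim(\sigma c_m)^k$ uniformly in $j$ and $f$.

Now $a_j^q|\theta_j|^q=|\theta_j/a_j|^pu_j^{(2-p)q}$, where $(2-p)q\le k$ and $\sum_j|\theta_j/a_j|^p\le1$. Consequently
$$\{Eh(\theta_{I^c})^q\}^{1/q}\lesssim(\sigma c_m)^{2-p}=\sigma^{2-p}a_m^p\asymp m^{-2s}.\qquad\square$$

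## 3 Upper bounds

It remains to estimate $h(f_{I^c})$. We say that a function $U$ has *accuracy $(z,v)$ at $x\in\mathbb R$* if
$$\big|EU(x+Z)-|x|^q\big|\le C(z^q+z|x|^{q-1}),\qquad\operatorname{Var}U(x+Z)\le C(|x|^{2q-2}+v),$$
where $C$ depends only on $q$. The next lemma is proved in the Appendix.

**Lemma 3.1** *There exist functions, not depending on $x$, with the following accuracies at every $x$.*

(i) *For even $q$: $z=0$ and $v=1$.*

(ii) *For $q$ not even and any given $L\ge1$: $z=1/L$ and $v=e^{L^2}$. If $q>2$, the same function also admits $z^q=L^{2-q}x^2$.*

(iii) *For $q\ge2$ and any given $t\ge1$: $z^q=t^{q-2}x^2$ and $v=e^{-t^2/2}$.*

**Lemma 3.2** *Let $T\subset(m,\infty)$, and let $U_j$ have accuracy $(z_j,v_j)$ at $x_j=f_j/\sigma$ for each $j\in T$. Suppose that*
$$\Delta=\sigma\Big\{d_m+\Big(\sum_{j\in T}a_j^qz_j^q\Big)^{1/q}+\Big(\sum_{j\in T}a_j^{2q}v_j\Big)^{1/(2q)}\Big\}<\infty.$$
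*Then $Q=\sigma^q\sum_{j\in T}a_j^qU_j(Y_j/\sigma)$ converges almost surely, and $\widehat H=Q_+^{1/q}$ satisfies $E|\widehat H-h(f_T)|\lesssim\Delta$.*

*Proof.* Put $H=h(f_T)$. By Hölder's inequality, the absolute biases of the terms of $Q$ sum to $O(\Delta^q+\Delta H^{q-1})$. If $H>0$, the vector $(a_j^q|f_j|^{q-1}/H^{q-1})_{j\in T}$ belongs to $\Theta$. Hence, in all cases,
$$\sum_{j\in T}a_j^{2q}|f_j|^{2q-2}\le d_m^2H^{2q-2},$$
and the variances sum to $O(\Delta^2H^{2q-2}+\Delta^{2q})$. The terms are independent, so the series converges and
$$E|Q-H^q|\lesssim\Delta^q+\Delta H^{q-1}.$$
Now use $|\widehat H-H|\le|Q-H^q|^{1/q}$ if $H\le\Delta$, and $|\widehat H-H|\le|Q-H^q|/H^{q-1}$ otherwise. □

Whenever (ii) of Lemma 3.1 is used at the index $j$, we take $L=L_j=(1+\frac12\log j)^{1/2}$, so that $v_j=e\sqrt j$. For $J\le\infty$ put $S_J=\sum_{j\le J}a_j^qL_j^{-q}$. Monotonicity gives $a_j^q\le S_JL_j^q/j$ for $j\le J$, and thus
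$$\sum_{j\le J}a_j^{2q}\sqrt j\lesssim S_J^2. \tag{4}$$

*Proof of Theorem 1.1 when $S<\infty$.* Fix $m$ and take $I=\{1,\dots,m\}$. Apply Lemma 3.2 with $T=I^c$, using (i) or (ii) of Lemma 3.1 according to the parity of $q$. By $S<\infty$ and (4), we have $\Delta=O(\sigma)$ uniformly in $f$. By Lemma 2.1 and (2), the risk of $\widehat x(Y_I,\widehat H)$ is at most $m\sigma^2+O(\sigma)+3d_m^2$. Let $n\to\infty$ and then $m\to\infty$. □

*Proof of the upper bounds in Theorem 1.2.* The bound $R_n(\infty)\lesssim1$ is trivial. Take $m$ and $I$ from Lemma 2.2, and use the estimator $\widehat x(Y_I,\widehat H)$. By Lemma 2.1, its risk is bounded by a constant times
$$m^{-2s}+E|\widehat H-h(f_{I^c})|.$$
We estimate the second term conditionally on $Y'$. We shall use
$$\tfrac1q-b=\tfrac12-s,\qquad\sigma m^{1/q-b}\asymp m^{-2s},\qquad d_m\lesssim m^{1/q-b}.$$
In particular, the term $\sigma d_m$ in $\Delta$ is always $O(m^{-2s})$.

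*Part (i).* Construct $\widehat H$ as in the preceding proof. If $q$ is even, then $2bq>1$ and
$$\Big(\sum_{j>m}a_j^{2q}\Big)^{1/(2q)}\lesssim m^{1/(2q)-b}.$$
If $q$ is not even, then either $bq>1$, or $bq=1$ and $q>2$. In both cases
$$\Big(\sum_{j>m}a_j^qL_j^{-q}\Big)^{1/q}\lesssim m^{1/q-b},\qquad\Big(\sum_{j>m}a_j^{2q}\sqrt j\Big)^{1/(2q)}\lesssim m^{3/(4q)-b}.$$
Hence $\Delta\lesssim m^{-2s}$ for every $f\in L^2$.

*Part (ii).* Now $\sum_jx_j^2\le B^2n$. Split $I^c$ into a near part $T_1=I^c\cap[1,J]$ and a far part $T_2=I^c\cap(J,\infty)$. If $\widehat H_l$ estimates $h(f_{T_l})$, the error of $\widehat H=(\widehat H_1^q+\widehat H_2^q)^{1/q}$ is at most the sum of the two errors.

For $q\ge2$ and $m\le J\le n^2$, use (iii) of Lemma 3.1 on $T_2$ with $t_j^2=1+4\log(j/J)$. Then
$$\sum_{j>J}a_j^qt_j^{q-2}x_j^2\lesssim a_J^qn,\qquad\sum_{j>J}a_j^{2q}e^{-t_j^2/2}\le a_J^{2q}J\le(a_J^qn)^2 .$$
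Lemma 3.2 gives
$$E|\widehat H_2-h(f_{T_2})|\lesssim m^{-2s}+n^{-s}(n/J)^b. \tag{5}$$
Put $N=\lceil n\log n\rceil$. There are three cases.

(a) *$q$ is even.* Here $2bq\le1$. Take $J=n^2$, so that the last term of (5) is $n^{-(s+b)}$. On $T_1$ use (i) of Lemma 3.1. Its contribution is
$$\sigma\Big(\sum_{j\le n^2}a_j^{2q}\Big)^{1/(2q)}.$$
This is of order $n^{-(s+b)}$ if $2bq<1$. If $2bq=1$, it is of order $n^{-1/2}(\log n)^{1/(2q)}$, which is $o(m^{-2s})$ because $s<1/2$.

(b) *$q<2$.* Take $J=N$ and $\widehat H_2=0$. By (2), the error on $T_2$ is at most $Bd_N\lesssim N^{-s}$. On $T_1$ use (ii) of Lemma 3.1. By (4), its contribution is of order at most
$$\sigma S_N^{1/q}\asymp\begin{cases}N^{-s},&s<1/2,\\ n^{-1/2}(\log n)^{1/q-1/2},&s=1/2.\end{cases}$$
Both expressions dominate $m^{-2s}+N^{-s}$ up to a constant, and $1/q-1/2=1/2-1/p$.

(c) *$q>2$ is not even.* Here $s<1/2$. Take $J=\lceil n^{1+1/(2q)}\rceil$, so that (5) is $o(N^{-s})$. On $T_1$ use (ii) of Lemma 3.1, with the first value of $z$ for $j\le N$ and the second for $j>N$. Since $N\asymp nL_N^2$,
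$$\sum_{j\in T_1}a_j^qz_j^q\le S_N+a_N^qL_N^{2-q}B^2n\lesssim S_N.$$
Put $\kappa=q(1-2s)\in(0,q)$. Then $S_N^2\asymp N^\kappa(\log N)^{-q}$, and
$$\sum_{j\le J}a_j^{2q}\sqrt j\asymp\sum_{j\le J}j^{\kappa-3/2}\lesssim J^{(\kappa-1/2)_+}\log J=o(S_N^2),$$
because $(1+\frac1{2q})(\kappa-\frac12)_+<\kappa$. The total error is therefore $O(\sigma S_N^{1/q})=O(N^{-s})$. □

## 4 Lower bounds

The reduction also works in reverse: a single coordinate of $\pi(f)$ can be made to measure the value of $h$ on the rest of the signal. The next lemma concerns a sequence of problems, along which $n$ may either grow or stay fixed.

**Lemma 4.1** *In each problem let $H>0$ be given, and let $i$ be the least index with $a_i^2\le H/2$. Let $g^0,g^1$ be random vectors supported in a finite set $T\not\ni i$, and put $f^l=(H/a_i)e_i+g^l$. Assume the following for $l=0,1$.*

**(A)** *The laws of $Y$ under the two random signals are eventually at total variation distance at most $1/2$.*

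**(B)** *$h(g^l)/H\to k_l$ in probability, where $k_0\ne k_1$ are finite constants.*

**(C)** *Either $T\subset(N,\infty)$ with $d_N^2=o(H)$, or $q\ge2$ and $\max_{j\in T}a_j^q|g^l_j|^{q-2}=o_P(H^{q-1})$.*

**(D)** *$P(\|f^l\|\le B)\to1$.*

*Then $\liminf R_n(B)/a_i^2\ge c$, where $c>0$ depends only on $p,k_0,k_1$.*

*Proof.* Write $\theta=\pi(f^l)$, $x=\theta_i/a_i$ and $\eta=a_i^2/H\le1/2$. Since $f^l_i\ge2a_i$, we have $f^l\notin\Theta$. By (3), $\theta$ is supported in $T\cup\{i\}$, $x\in(0,1]$, and
$$\lambda x^{p-1}=H(1-\eta x),\qquad h(g^l-\theta_T)=\lambda(1-x^p)^{1/q}.$$
It follows that $\lambda\ge H/2$ and
$$h(g^l-\theta_T)/H=\Gamma_\eta(x),\qquad\text{where}\quad\Gamma_\eta(x)=(1-\eta x)(x^{-p}-1)^{1/q}. \tag{6}$$

We claim that $h(\theta_T)=o_P(H)$. Under the first alternative of **(C)**, this follows from (2). Under the second, (3) gives $|\theta_j|\le a_j^q|g_j^l|^{q-1}(2/H)^{q-1}$ for $j\in T$, and so $h(\theta_T)=o_P(1)\,h(g^l)$. Thus $\Gamma_\eta(x)\to k_l$ in probability.

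For each $\eta\in[0,1/2]$, the map $\Gamma_\eta$ is a decreasing homeomorphism from $(0,1]$ onto $[0,\infty)$, and $\Gamma_\eta^{-1}(k)$ is jointly continuous in $(\eta,k)$. Hence $x-\Gamma_\eta^{-1}(k_l)\to0$ in probability, and
$$D=\min_{0\le\eta\le1/2}|\Gamma_\eta^{-1}(k_0)-\Gamma_\eta^{-1}(k_1)|>0.$$

Given an estimator $\widehat\theta$, consider the test that selects the $l$ for which $\Gamma_\eta^{-1}(k_l)$ is nearest to $\widehat\theta_i/a_i$. By **(A)**, one of its two error probabilities is at least $1/4$. For that $l$, with probability at least $1/4-o(1)$, we have both $\|f^l\|\le B$ and $|\widehat\theta_i-\theta_i|\ge Da_i/4$. The assertion follows with $c=D^2/64$. □

We use two constructions on a block $T=(N,N']$. In both, $H$ is defined first from the whole block. If $i$ falls in the block, it is then deleted from $T$. This does not increase the total variation distance, and it removes from $h(g^l)^q$ one term of relative weight $o(1)$.

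### 4.1 Even exponents

Put $A=(\sum_{j\in T}a_j^{2q})^{1/2}$, $\epsilon_j=a_j^q/(2A)$ and $H^q=\sigma^qA/2$. Let $g^0=0$. For $j\in T$, let $g^1_j/\sigma$ be independent Bernoulli variables with means $\epsilon_j$. The chi-square divergence between the two laws of $Y$ is
$$\prod_{j\in T}\{1+(e-1)\epsilon_j^2\}-1\le e^{(e-1)/4}-1<1,$$
which gives **(A)**. The variable $h(g^1)^q/H^q$ has mean $1$ and variance at most $2\max_Ta_j^q/A$. So **(B)** holds with $k_0=0$ and $k_1=1$ whenever this ratio tends to zero.

*Proof of Theorem 1.1 when $S=\infty$ and $q$ is even.* Fix $n$, take $N=1$ and let $N'\to\infty$. Then $A\to\infty$ and $H\to\infty$. Eventually $i=1$, and the first alternative of **(C)** holds. Apply Lemma 4.1 with $B=\infty$. □

**Proposition 4.2** *Under (1), if $q\ge2$ and $B>0$, then $R_n(B)\gtrsim n^{-(s+b)}$.*

*Proof.* Take $N=\lfloor cn^2\rfloor$ and $N'=2N$, where $c>0$ is small. Then $A\asymp\sqrt Na_N^q$, so **(B)** holds and $H\asymp n^{-(s+b)}$. Moreover $a_N^q\sigma^{q-2}\asymp H^q=o(H^{q-1})$, which is **(C)**.

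By (1), $a_i^2\asymp H$, and hence $H/a_i\to0$. The variable $\|g^1\|^2$ has mean at most $\sigma^2\sqrt N/2\le\sqrt c/2$ and variance $O(1/n)$. Thus **(D)** holds for small $c$, and Lemma 4.1 applies. □

### 4.2 Other exponents

Suppose that $q$ is not even. Put $k=\lfloor q/2\rfloor$, and let $\rho(u)$ be $\cos u$ minus its Taylor polynomial of degree $2k$. The function $\rho$ has constant sign on $\mathbb R$, and $2k<q<2k+2$. A change of variables therefore gives
$$|x|^q=c_q\int_0^\infty\rho(\omega x)\,\omega^{-q-1}d\omega \tag{7}$$
with a finite constant $c_q\ne0$.

**Lemma 4.3** *There are random variables $\xi^0,\xi^1$, independent of $Z$ and with all moments finite, such that $E|\xi^0|^q\ne E|\xi^1|^q$ and, for every $L\ge1$, the laws of $\xi^0/L+Z$ and $\xi^1/L+Z$ are at total variation distance at most $Ce^{-L^2/4}$.*

*Proof.* Let $\psi\neq0$ be a Schwartz function whose Fourier transform $\widehat\psi$ is even, nonnegative and supported in $\{1\le|\omega|\le2\}$. Then $\psi$ is real and all its moments vanish. Normalize it so that $\int\psi_+=\int\psi_-=1$, and let $\xi^0$ and $\xi^1$ have densities $\psi_+$ and $\psi_-$. By (7) and Fubini's theorem,
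$$\int|x|^q\psi(x)dx=c_q\int_1^2\widehat\psi(\omega)\,\omega^{-q-1}d\omega\ne0.$$
The difference of the densities of $\xi^0/L+Z$ and $\xi^1/L+Z$ has Fourier transform $F(\omega)=\widehat\psi(\omega/L)e^{-\omega^2/2}$. By the Cauchy–Schwarz inequality and Plancherel's identity, its $L^1$-norm is at most
$$C(\|F\|_2+\|F'\|_2)\le C'L^{3/2}e^{-L^2/2}.\qquad\square$$

For $j\in T$ let $g_j^l=\sigma\xi_j^l/(4L_j)$, where the $\xi_j^l$ are independent copies of $\xi^l$. Put
$$H^q=\sigma^q\sum_{j\in T}a_j^qL_j^{-q}.$$
The total variation distance in **(A)** is at most $C\sum_{j>N}j^{-2}$, so **(A)** holds if $N\to\infty$. By Chebyshev's inequality, **(B)** holds with $k_l=(E|\xi^l|^q)^{1/q}/4$ whenever the largest term of the sum defining $H^q$ is negligible relative to the sum. This is the case in each application below.

*Proof of Theorem 1.1 when $S=\infty$ and $q$ is not even.* Fix $n$, let $N\to\infty$, and choose $N'$ so large that $H\to\infty$. Eventually $i=1$, and the first alternative of **(C)** holds. Apply Lemma 4.1 with $B=\infty$. □

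**Proposition 4.4** *Assume (1), and let $q$ be not even and $B>0$. If $s<1/2$, then $R_n(B)\gtrsim(n\log n)^{-s}$. If $s=1/2$ and $p>2$, then $R_n(B)\gtrsim n^{-1/2}(\log n)^{1/2-1/p}$.*

*Proof.* For $s<1/2$, take $N=\lfloor cn\log n\rfloor$ and $N'=2N$. On this block $\sigma/L_j\asymp N^{-1/2}$, so that $a_i^2\asymp H\asymp N^{-s}$ and $H/a_i\to0$. Also $\|g^l\|^2\to cE|\xi^l|^2/8$ in probability, which gives **(D)** for small $c$.

It remains to check **(C)**. If $q<2$, then $d_N^2\asymp N^{-2s}=o(H)$. If $q>2$, then
$$\max_{j\in T}a_j^q|g_j^l|^{q-2}\lesssim N^{-sq}\max_{j\in T}|\xi_j^l|^{q-2}=o_P(N^{-s(q-1)}),$$
because $\xi^l$ has moments of all orders. Lemma 4.1 gives the first assertion.

For $s=1/2$ and $p>2$, take $N=\lfloor n^{3/4}\rfloor$ and $N'=n$. Then $a_j^q\asymp1/j$, and
$$a_i^2\asymp H\asymp n^{-1/2}(\log n)^{1/q-1/2}.$$
Moreover $d_N^2\asymp n^{-3/4}=o(H)$ and $E\|g^l\|^2=O(1/\log n)$. Lemma 4.1 applies again. □

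*Proof of the lower bounds in Theorem 1.2.* Under (1), the cases of part (ii) are exactly those in which $S=\infty$. Theorem 1.1 therefore gives $R_n(\infty)\gtrsim1$ there. In view of Propositions 4.2 and 4.4, only the classical bound $R_n(B)\gtrsim n^{-2s/(2s+1)}$ is left.

Let $m=\lceil n^{1/(2s+1)}\rceil$. For small $c>0$ and large $n$, all the signals $c\sigma\sum_{j\le m}\pm e_j$ belong to $\Theta$ and have norm at most $B$. For them $\pi(f)=f$. Under independent uniform signs, the Bayes risk is a positive constant times $m\sigma^2\asymp n^{-2s/(2s+1)}$. □

## 5 Sieved maximum likelihood

For $s\le1/2$ the process $M^n$ is unbounded on a Besov body. A natural remedy is to maximize it over $\Theta\cap\operatorname{span}(e_1,\dots,e_N)$, which yields the estimator $\widetilde\theta_N=\pi(Y_{[1,N]})$. When $s<1/2$, no deterministic choice of $N$ makes this estimator minimax. It loses at least the factor $(\log n)^s$ if $q$ is not even, and a power of $n$ if $q$ is even.

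**Proposition 5.1** *Under (1) with $s<1/2$,*
$$\inf_{N\ge1}\ \sup_{\|f\|\le1}E_f\|\widetilde\theta_N-\pi(f)\|^2\gtrsim n^{-s}.$$

*Proof.* Let $n$ be large and put $K=(n/2,2n]$. Suppose that $y\in L^2$ satisfies $\sum_{j\in K}|y_j|\ge\sqrt n/4$. Every $\theta\in\Theta$ has $\sum_{j\in K}|\theta_j|\lesssim n^{1/2-s}$. Hence the multiplier in (3) for the signal $y$ satisfies
$$\lambda=h(y-\pi(y))\ge a_{2n}|K|^{-1/p}\sum_{j\in K}|y_j-\pi(y)_j|\ge c_0n^{-s}$$
with a constant $c_0>0$. Let $i$ be the least index with $3a_i^2\le2^{1-p}c_0n^{-s}$, so that $a_i^2\asymp n^{-s}$. By (3),
$$\sum_{j\in K}|y_j|\ge\sqrt n/4\quad\text{and}\quad|y_i|\le3a_i\qquad\Longrightarrow\qquad|\pi(y)_i|\le a_i/2. \tag{8}$$

Take $f=2a_ie_i$, for which $\pi(f)_i=a_i$. If $N>n$, then $y=Y_{[1,N]}$ satisfies both hypotheses of (8) with $P_f$-probability tending to one, uniformly in $N$. The risk at $f$ is then at least $(1-o(1))a_i^2/4$.

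If $N\le n$, put $f'=f+\frac\sigma2\sum_{n<j\le2n,\,j\ne i}e_j$. Then $\|f'\|\le1$, and (8) gives $\|\pi(f)-\pi(f')\|\ge a_i/2$. But $\widetilde\theta_N$ has the same law under $f$ and $f'$, so its risk at one of them is at least $a_i^2/16$. □

## Appendix: Proof of Lemma 3.1

We use the Gaussian Poincaré inequality $\operatorname{Var}U(x+Z)\le EU'(x+Z)^2$.

Let $G$ be an entire function, real on $\mathbb R$, such that
$$|G'(w)|\le C(1+|w|)^{q-1}e^{|\operatorname{Im}w|}\qquad\forall w\in\mathbb C. \tag{9}$$
Then $\widetilde G(y)=EG(y+\mathrm iZ)$ is real for real $y$, and $|\widetilde G'(y)|\le C'(1+|y|)^{q-1}$. The law of $Z_1+\mathrm iZ_2$ is rotation invariant, so the mean value property gives $E\widetilde G(x+Z)=G(x)$.

(i) Take $G(w)=w^q$ and $U=\widetilde G$, which is a Hermite polynomial.

(ii) Define
$$G_L(x)=|x|^q-c_q\int_L^\infty(\cos\omega x-1)\,\omega^{-q-1}d\omega.$$
Then $|G_L(x)-|x|^q|\le CL^{-q}$. If $q>2$, the inequality $1-\cos u\le u^2/2$ also gives the bound $CL^{2-q}x^2$.

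By (7), $G_1(x)$ is the sum of $c_q\int_0^1\rho(\omega x)\omega^{-q-1}d\omega$ and a polynomial of degree at most $2k<q$. It therefore extends to an entire function. We have
$$|\rho'(w)|\le Ce^{|\operatorname{Im}w|}\min\{|w|^{2k+1},|w|^{(2k-1)_+}\}$$
and
$$\int_0^\infty\min\{u^{2k+1},u^{(2k-1)_+}\}\,u^{-q}du<\infty,$$
so $G_1$ satisfies (9). Now set
$$U(y)=\widetilde G_1(y)+c_q\int_1^L\big(e^{\omega^2/2}\cos\omega y-1\big)\,\omega^{-q-1}d\omega.$$
Then $EU(x+Z)=G_L(x)$, which gives both bias bounds. Since $q>1$, we also have $|U'(y)|\le C\{(1+|y|)^{q-1}+e^{L^2/2}\}$, which gives the variance bound.

(iii) Put $\mu(x)=E(|x+Z|-t)_+^q$ and $U(y)=(|y|-t)_+^q-\mu(0)$. The variance is at most
$$q^2E(|x+Z|-t)_+^{2q-2}\le C\{|x|^{2q-2}+E(|Z|-t)_+^{2q-2}\}\le C'(|x|^{2q-2}+e^{-t^2/2}).$$
The function $\mu$ is even, and $0\le\mu''\le Ct^{q-2}$ on $[-t,t]$. So, for $|x|\le t$, both $\mu(x)-\mu(0)$ and $|x|^q$ lie between $0$ and $Ct^{q-2}x^2=Cz^q$.

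For $|x|>t$, the numbers $(|x+Z|-t)_+$ and $|x|$ differ by at most $t+|Z|$. The absolute bias is then at most
$$\mu(0)+qE(t+|Z|)(|x|+|Z|)^{q-1}\le Ct|x|^{q-1}\le Cz|x|^{q-1}.\qquad\square$$
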